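\documentclass[10pt]{article}

\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\tp}{^{\intercal}}
\newcommand{\CBF}{\mathrm{CBF}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Model Selection Consistency in Bayesian Instrumental Variable Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian model averaging can separate instruments from covariates only if its Bayes factors eventually favour the right model. Steiner and Steel (2025) state necessary and sufficient conditions for this in their gIVBMA procedure. We give a short proof in which the outcome and treatment equations become the same regression, and one estimate, uniform in $g$, settles every comparison. The proof covers fixed $g$, hyperpriors and latent Gaussian models at once. It shows that the original conditions are necessary but not sufficient, and it yields exactly the missing condition. If the latent variables are integrated out of the Bayes factors, the non-Gaussian claim fails even after this repair. We prove that version for both recommended priors, in identified models with independent sampling, at almost every parameter value.
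\end{abstract}

\section{Introduction}

An instrumental variable analysis depends on which variables are allowed to affect the treatment and which are allowed to affect the outcome. The gIVBMA procedure of \citet{SS}, henceforth SS, averages over both choices. Its sampler updates one equation at a time through conditional Bayes factors under $g$-priors. Theorem~1 of SS says that these Bayes factors diverge in favour of the true model if and only if $g$, or certain moments of its hyperprior, diverge with the sample size, and that the same conditions suffice for non-Gaussian data.

The contribution of this paper is a simpler proof. The argument of SS, the only one we know, treats the two equations separately, divides each into nested and non-nested comparisons, and distinguishes fixed from random $g$. It uses chi-squared and Wishart distribution theory, a matrix extension of a lemma of \citet{FLS}, and a positivity argument for a matrix depending on $g$. We diagonalise first, after which the two equations have the same marginal likelihood. Pythagoras' theorem and Markov's inequality then give a single estimate, equation~\eqref{eq:key}, from which necessity and sufficiency are read off with one use of Jensen's inequality.

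The theorem cannot be proved exactly as printed, because its ``if'' part is false: $g=\exp(n^2)$ meets the conditions and discards relevant variables. Our Theorem~\ref{th:main} adds one mild condition and proves it necessary, so no prior for which the printed statement is true is lost. This theorem concerns the Bayes factors that the sampler uses, in Gaussian and non-Gaussian models alike. The non-Gaussian argument of SS also considers Bayes factors with the latent variables integrated out. For these, even the repaired conditions are insufficient, and Theorem~\ref{th:obs} gives a more limited result that covers the two priors SS recommend.

Several ingredients are borrowed. Conditioning one equation on the other is the device behind the Gibbs sampler of \citet{Rossi}, to which \citet{KL} added conditional Bayes factors. Weighing a dimension penalty against a residual sum of squares is the usual route to consistency under $g$-priors \citep{FLS,Liang}, and the failure for very large $g$ is the paradox of \citet{Lindley} and \citet{Bartlett}. Theorem~\ref{th:obs} adapts the martingale method of \citet{Doob}, whose use for Bayes factors is well known \citep[see][]{DassLee,Dawid,CK}, to priors that change with the sample. For single-equation latent Gaussian models, \citet{SZ} state that consistency carries over from the Gaussian case, and \citet{ZSS} study a variational criterion with $g=n$.

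Sections~\ref{sec:model} and~\ref{sec:prior} recall the model and the prior, and Section~\ref{sec:cbf} defines the Bayes factors. Section~\ref{sec:cons} states the results, Section~\ref{sec:ex} gives counterexamples to stronger statements, and Section~\ref{sec:concl} concludes.

\section{The sampling model}\label{sec:model}

\subsection{Model specification}

There are $n$ observations on an outcome $y$, on $l\ge1$ treatments $X$, and on $p\ge1$ candidate instruments or covariates $Z=[z_1:\dots:z_p]$, with $l$ and $p$ fixed. With $U=[\iota:X:Z]$ and $V=[\iota:Z]$, the model is
\[
q=U\rho+\epsilon,\qquad Q=V\Lambda+H,\qquad [\epsilon:H]\mid Z\sim MN(0,I_n,\Sigma),\qquad
\Sigma=\begin{pmatrix}\sigma_{yy}&\Sigma_{yx}\\ \Sigma_{yx}\tp&\Sigma_{xx}\end{pmatrix},
\]
where $\Sigma$ is positive definite. We put $\sigma_{y|x}=\sigma_{yy}-\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{yx}\tp$. Supplementary Section~\ref{sec:notation} collects the remaining notation.

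In the Gaussian case, $y=q$ and $X=Q$. Otherwise some columns of $[q:Q]$ are latent. Each corresponding entry of $[y:X]$ is then drawn, using independent randomness, from a distribution $F_{h(v),r}$, where $v$ is its latent value, $h$ is a link function, and $r$ denotes any additional parameters. The family, link and additional parameters may differ between columns.

\subsection{Model uncertainty}

To handle both equations together, write
\[
(D,\Theta,m)=(U,\rho,1)\ \text{ for the outcome},\qquad (D,\Theta,m)=(V,\Lambda,l)\ \text{ for the treatment}.
\]
In either case $D$ is taken to have full column rank, and its distribution does not involve $\Theta$. A model is a set $S\subseteq\{1,\dots,p\}$. Deleting from $D$ the columns $z_j$ with $j\notin S$ leaves a matrix $D_S$ with $d_S$ columns and coefficients $\Theta_S$. Let $P_S$ and $P$ be the orthogonal projections onto the column spaces of $D_S$ and $D$. The true model is $T=\{j:\theta_j\ne0\}$, where $\theta_j$ is the row of $\Theta$ that multiplies $z_j$.

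We assume that there is a constant $\kappa$, depending only on the distribution of $D$, such that with probability tending to one
\begin{equation}\label{eq:A}
n/\kappa\le\norm{(I_n-P_S)z_j}^2\le\kappa n\qquad\text{for all $S$ and all $j\notin S$}.\tag{A}
\end{equation}
This holds in both equations if $U\tp U/n$ has a positive definite limit. It asks no more than the proof of SS does. That proof takes $\norm{(I_n-P_S)D\Theta}^2/n$ to have a finite positive limit whenever $S\not\supseteq T$, and the case $T=\{j\}$ gives~\eqref{eq:A}. SS attribute these limits to full column rank, but rank alone is not enough (Example~\ref{ex:rank}).

\section{Prior specification}\label{sec:prior}

Under model $S$, the coefficients have the $g$-prior \citep{Zellner}
\[
\Theta_S\mid g,\Sigma\sim MN\bigl(0,\;g(D_S\tp D_S)^{-1},\;\Psi\bigr),
\]
with $(g,\Psi)=(g_L,\sigma_{y|x})$ for the outcome and $(g,\Psi)=(g_M,\Sigma_{xx})$ for the treatment. In each equation $g$ has a probability distribution $\pi_n$ on $(0,\infty)$, which is a point mass if $g$ is fixed. SS recommend the BRIC prior, for which $g=n$ once $n$ is large, and the hyper-$g/n$ prior, for which $t=g/n$ has density $\frac{a-2}{2}(1+t)^{-a/2}$ with $a>2$. The parameters $r$ have a fixed proper prior, independent of the models and of the other parameters. The priors on $\Sigma$ and on the model space play no role below.

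\section{Conditional Bayes factors}\label{sec:cbf}

A model update holds fixed $g$, $\Sigma$, the latent variables, and the coefficients of the other equation. Let $\CBF_g(T,S)$ be the resulting ratio of the marginal likelihoods of $T$ and $S$, with $\Theta$ integrated out. We follow the proof of SS in two conventions. The conditioning parameters and latent variables take their data-generating values, and a hyperprior is handled by averaging:
\begin{equation}\label{eq:avg}
\CBF(T,S)=\int\CBF_g(T,S)\,\pi_n(dg)\in(0,\infty].
\end{equation}
This average is where their moment conditions come from.

One can instead integrate $\Theta$, $g$, $r$ and the latent variables out of each likelihood before forming the ratio. We write $\BF(T,S)$ for this Bayes factor. As in the non-Gaussian argument of SS, it is based on $p(y\mid X,Q,\Lambda,\Sigma,S)$ for the outcome and on $p(y,X\mid\rho,\Sigma,S)$ for the treatment. For the outcome, an \emph{observation} therefore means $(Z_i,Q_i,X_i,y_i)$, and $r$ contains only the additional parameters of $y$. For the treatment, an observation means $(Z_i,X_i,y_i)$.

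\section{Model selection consistency of gIVBMA}\label{sec:cons}

Call gIVBMA \emph{model selection consistent} if, whatever the true parameters, $\CBF(T,S)\to\infty$ in probability for every $S\ne T$ in both equations.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:A}. In both the Gaussian and the non-Gaussian case, gIVBMA is model selection consistent if and only if the following hold for $(g,m)=(g_L,1)$ and for $(g,m)=(g_M,l)$:
\begin{itemize}
\item[(i)] $\displaystyle\int(1+g)^{m/2}\,\pi_n(dg)\to\infty$;
\item[(ii)] $\displaystyle\int(1+g)^{-m/2}\exp\Bigl(\frac{cng}{1+g}\Bigr)\,\pi_n(dg)\to\infty$ for every $c>0$.
\end{itemize}
For fixed $g$, the two conditions together say that $g\to\infty$ and $\log g=o(n)$.
\end{theorem}
\begin{proof}
See supplementary Section~\ref{sec:proof1}.
\end{proof}

Condition (i) is equivalent to the three conditions of SS. For fixed $g$ it says $g\to\infty$, and for $m=1$ it is their condition on the hyperprior of $g_L$. Their condition on the hyperprior of $g_M$ is that the moments of orders $l/2,\,2l/2,\dots,pl/2$ diverge. By Jensen's inequality only the first moment in this list matters, and $g^{l/2}\le(1+g)^{l/2}\le2^{l/2}(1+g^{l/2})$.

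Condition (ii) is the one missing from SS. It holds, for instance, whenever $\pi_n([1,e^{\sqrt n}])$ stays away from zero. Both conditions hold whenever $\pi_n([n,2n])$ stays away from zero for large $n$, so the BRIC and hyper-$g/n$ priors are consistent.

To integrate out the latent variables, SS bound the resulting Bayes factor below by the infimum of $\CBF_g$ over their values. That infimum is zero when $S\supsetneq T$, as~\eqref{eq:ml} below shows, so another argument is needed.

\begin{theorem}\label{th:obs}
Fix one equation and the parameters that are not integrated out in $\BF$. Suppose that
\begin{itemize}
\item the rows of $Z$ are i.i.d., and the rows of $D$ have a finite, nonsingular second moment matrix;
\item values of $(\Theta,r)$ with different true models give different distributions of an observation;
\item for large $n$, the prior distribution of $g/n$ does not depend on $n$.
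\end{itemize}
Then, for every $T$ and almost every $(\Theta_T,r)$ under the product of Lebesgue measure and the prior of $r$, we have $\BF(T,S)\to\infty$ almost surely for all $S\ne T$.
\end{theorem}
\begin{proof}
See supplementary Section~\ref{sec:proof2}.
\end{proof}

The third hypothesis covers BRIC and hyper-$g/n$. The second holds for the Gaussian, Poisson-log-normal and Beta-logistic models used by SS. In each of these, $F_{h(v),r}$ has mean $h(v)$ with $h$ strictly increasing. Hence $\mathbb E[X_{ij}\mid Z_i]$ is a known strictly increasing function of $(V_i\Lambda)_j$, and $\mathbb E[y_i\mid Z_i,Q_i,X_i]$ is one of $U_i\rho+H_i\Sigma_{xx}^{-1}\Sigma_{yx}\tp$. The distribution of an observation thus determines $D_i\Theta$, and therefore $\Theta$.

\section{Examples}\label{sec:ex}

The following examples explain our departures from the printed theorem. They are verified in supplementary Section~\ref{sec:details} and are not used in the proofs.

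\begin{example}[Condition (ii) cannot be dropped]\label{ex:large}
Let $g=e^{n^2}$, or let $g$ be uniform on $[e^{n^2},2e^{n^2}]$. The conditions of SS hold, but under~\eqref{eq:A} we have $\CBF(T,\emptyset)\to0$ in probability for $T=\{1\}$.
\end{example}

\begin{example}[Full rank cannot replace~\eqref{eq:A}]\label{ex:rank}
Take Gaussian data, $p=1$, $z_1=(1,0,\dots,0)\tp$ and $g=n$. Again $\CBF(T,\emptyset)\to0$ in probability for $T=\{1\}$.
\end{example}

\begin{example}[Theorem~\ref{th:obs} needs an exceptional set]\label{ex:null}
Take Gaussian data, $l=2$, $\rho=0$ and the hyper-$g/n$ prior. In the outcome equation, $T=\emptyset$ and $\BF(T,\{1\})=O_p(1)$.
\end{example}

\begin{example}[Conditions (i) and (ii) do not suffice for $\BF$]\label{ex:slow}
Let $g=n^{1/4}$. There is a model with a binary treatment, satisfying the first two hypotheses of Theorem~\ref{th:obs}, in which $\BF(T,S)\to0$ in probability for some $S\supsetneq T$ and all $\Theta_T$ in a nonempty open set.
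\end{example}

\section{Conclusion}\label{sec:concl}

Consistency of the conditional Bayes factors in gIVBMA comes down to two comparisons. Rejecting one superfluous variable requires condition (i), retaining one weak variable requires condition (ii), and together these conditions handle all other models. Like the theorem of SS, our results condition on the true $\Sigma$ and the true coefficients of the other equation, so they do not by themselves show that the joint posterior over both models concentrates. We have also not characterised all priors on $g$ under which $\BF$ is consistent.

\section*{Supplementary Material}

The proofs and the details of the examples follow the references.

\begin{thebibliography}{99}\small
\bibitem[Bartlett(1957)]{Bartlett} Bartlett, M.~S. (1957). A comment on D.~V. Lindley's statistical paradox. \emph{Biometrika}, 44:533--534.
\bibitem[Chib and Kuffner(2016)]{CK} Chib, S. and Kuffner, T.~A. (2016). Bayes factor consistency. arXiv:1607.00292.
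\bibitem[Dass and Lee(2004)]{DassLee} Dass, S.~C. and Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. \emph{Journal of Statistical Planning and Inference}, 119:143--152.
\bibitem[Dawid(2011)]{Dawid} Dawid, A.~P. (2011). Posterior model probabilities. In \emph{Philosophy of Statistics}. Elsevier.
\bibitem[Doob(1949)]{Doob} Doob, J.~L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS.
\bibitem[Fern\'andez et~al.(2001)]{FLS} Fern\'andez, C., Ley, E., and Steel, M.~F.~J. (2001). Benchmark priors for Bayesian model averaging. \emph{Journal of Econometrics}, 100:381--427.
\bibitem[Karl and Lenkoski(2012)]{KL} Karl, A. and Lenkoski, A. (2012). Instrumental variable Bayesian model averaging via conditional Bayes factors. arXiv:1202.5846.
\bibitem[Kechris(1995)]{Kechris} Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
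\bibitem[Liang et~al.(2008)]{Liang} Liang, F., Paulo, R., Molina, G., Clyde, M.~A., and Berger, J.~O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{Journal of the American Statistical Association}, 103:410--423.
\bibitem[Lindley(1957)]{Lindley} Lindley, D.~V. (1957). A statistical paradox. \emph{Biometrika}, 44:187--192.
\bibitem[Rossi et~al.(2005)]{Rossi} Rossi, P.~E., Allenby, G.~M., and McCulloch, R. (2005). \emph{Bayesian Statistics and Marketing}. Wiley.
\bibitem[Steel and Zens(2024)]{SZ} Steel, M.~F.~J. and Zens, G. (2024). Model uncertainty in latent Gaussian models with univariate link function. arXiv:2406.17318.
\bibitem[Steiner and Steel(2025)]{SS} Steiner, G. and Steel, M. (2025). Bayesian model averaging in causal instrumental variable models. arXiv:2504.13520. Our comments refer to the arXiv manuscript.
\bibitem[Zellner(1986)]{Zellner} Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, pages 233--243. North-Holland.
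\bibitem[Zens et~al.(2026)]{ZSS} Zens, G., Steel, M.~F.~J., and Szab\'o, B. (2026). Scalable variable selection and model averaging for latent regression models using approximate variational Bayes. arXiv:2509.11751.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Notation}\label{sec:notation}

The vector of $n$ ones is $\iota$. For a matrix $W$, we write $W_i$ for its $i$th row, $W^{(k)}$ for its $k$th column, and $\norm W$ for its Frobenius norm. The statement $W\sim MN(0,A,B)$ means $\mathrm{vec}(W)\sim N(0,B\otimes A)$. A term $O_p(1)$ is bounded in probability in absolute value, so a factor $e^{O_p(1)}$ does not affect divergence in probability.

\section{Derivations and Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

\subsubsection{One regression for both equations}

The joint density of $(Q,X,q,y)$ is the Gaussian density of $[\epsilon:H]$, times factors from the families $F$ that cancel in $\CBF_g$. When $\Lambda$ is fixed, $H$ is known and only the density of $\epsilon$ given $H$ involves $\rho$. When $\rho$ is fixed, $\epsilon$ is known and only the density of $H$ given $\epsilon$ involves $\Lambda$. Either way, the likelihood is that of the regression
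\[
Y=D\Theta+E,\qquad E\mid D\sim MN(0,I_n,\Omega),
\]
where
\begin{align*}
Y&=q-H\Sigma_{xx}^{-1}\Sigma_{yx}\tp, & \Omega&=\sigma_{y|x} &&\text{for the outcome},\\
Y&=Q-\epsilon\,\Sigma_{yx}/\sigma_{yy}, & \Omega&=\Sigma_{xx}-\Sigma_{yx}\tp\Sigma_{yx}/\sigma_{yy} &&\text{for the treatment}.
\end{align*}
In both cases $\Omega$ is positive definite and $\Psi-\Omega$ is positive semidefinite. So there is an invertible $C$ with $C\tp\Omega C=I_m$ and $C\tp\Psi C=\mathrm{diag}(b_1,\dots,b_m)$, where all $b_k\ge1$. Put $b=\max_kb_k$. Replace $Y,\Theta,E$ by $YC,\Theta C,EC$, which changes neither $T$ nor any Bayes factor.

Now $E$ has independent standard normal entries given $D$. Integrating out $\Theta_S$ leaves the product over $k$ of the $N(0,I_n+gb_kP_S)$ densities at $Y^{(k)}$. Up to a factor free of $S$ and $g$, the marginal likelihood of $S$ is therefore
\begin{equation}\label{eq:ml}
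\prod_{k=1}^m(1+gb_k)^{-d_S/2}\exp\Bigl(\frac{s_k}{2}\norm{P_SY^{(k)}}^2\Bigr),\qquad s_k=\frac{gb_k}{1+gb_k}.
\end{equation}

\subsubsection{One estimate for all models}

Since $(P-P_T)D\Theta=0$, Pythagoras' theorem gives
\[
\norm{P_TY^{(k)}}^2-\norm{P_SY^{(k)}}^2=\norm{(P-P_S)Y^{(k)}}^2-\norm{(P-P_T)E^{(k)}}^2 .
\]
Put $s=g/(1+g)$ and $R=\norm{(P-P_S)Y}$. The ratios $(1+gb_k)/(1+g)$ and $s_k/s$ lie in $[1,b]$. So~\eqref{eq:ml} yields, for every $g>0$,
\begin{equation}\label{eq:key}
\boxed{\;2\log\CBF_g(T,S)=m\,(|S|-|T|)\log(1+g)+w_g\,sR^2+\xi_g\;}
\end{equation}
with $1\le w_g\le b$ and $|\xi_g|\le mp\log b+\norm{PE}^2$. The mean of $\norm{PE}^2$ is $m\operatorname{rank}P$, which does not depend on $n$. By Markov's inequality and the triangle inequality,
\begin{equation}\label{eq:noise}
\sup_{g>0}|\xi_g|=O_p(1),\qquad R=\norm{(I_n-P_S)D\Theta}+O_p(1).
\end{equation}

\subsubsection{The two conditions}

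\begin{itemize}
\item Let $S\supsetneq T$. Then $(I_n-P_S)D\Theta=0$, so $R=O_p(1)$ and
\[
\CBF(T,S)=e^{O_p(1)}\int(1+g)^{m(|S|-|T|)/2}\,\pi_n(dg).
\]
The integral is smallest when $|S|-|T|=1$, and is then the one in (i). Hence (i) is necessary and sufficient for these comparisons.

\item Let $S$ omit some $j\in T$, and let $S'\supseteq S$ consist of all indices except $j$. Then
\[
\norm{(I_n-P_S)D\Theta}\ge\norm{(I_n-P_{S'})D\Theta}=\norm{(I_n-P_{S'})z_j}\,\norm{\theta_j}.
\]
By~\eqref{eq:A} and~\eqref{eq:noise}, there is $c>0$ such that $R^2\ge2pcn$ with probability tending to one. On that event, since $|S|-|T|\ge-p$,
\[
\CBF(T,S)\ge e^{O_p(1)}\int\bigl\{(1+g)^{-m/2}e^{cns}\bigr\}^p\,\pi_n(dg),
\]
which diverges under (ii) by Jensen's inequality.

Conversely, given $c>0$, take $T=\{1\}$ and $S=\emptyset$, with $0<b\kappa\norm{\theta_1}^2<c$. By~\eqref{eq:A} and~\eqref{eq:noise}, $bR^2\le2cn$ with probability tending to one, and then
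\[
\CBF(T,S)\le e^{O_p(1)}\int(1+g)^{-m/2}e^{cns}\,\pi_n(dg).
\]
Hence consistency forces (ii).
\end{itemize}
For fixed $g$, (i) says $g\to\infty$. Then $s\to1$, and (ii) says that $cns-\frac m2\log(1+g)\to\infty$ for every $c>0$, that is, $\log g=o(n)$. \qed

\subsection{Proof of Theorem~\ref{th:obs}}\label{sec:proof2}

We first pass to priors that do not depend on the sample. Given $t=g/n$, the prior covariance of $\mathrm{vec}(\Theta_S)$ is $t\,\Psi\otimes(D_S\tp D_S/n)^{-1}$. By the strong law, there is a constant $K\ge1$ such that, almost surely for large $n$, its eigenvalues lie in $[t/K,tK]$ for all $t$ and all models. Let $d$ be the number of entries of $\Theta$. Comparing determinants and exponents, the prior density under $T$ is at least $K^{-d}$ times the $N(0,tI/K)$ density, and the prior density under $S$ is at most $K^d$ times the $N(0,tKI)$ density.

Let $\mathbb P_T$ and $\mathbb P_S$ be the laws of the infinite sequence of observations when $t$ and $r$ are drawn from their priors and the coefficients are drawn from these two normal distributions. Let $f_{T,n}$ and $f_{S,n}$ be the corresponding densities of the first $n$ observations. Then, almost surely for large $n$,
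\begin{equation}\label{eq:sandwich}
\BF(T,S)\ge K^{-2d}f_{T,n}/f_{S,n}.
\end{equation}

The true model is almost surely $T$ under $\mathbb P_T$ and $S$ under $\mathbb P_S$. The limit of the empirical distribution is the distribution of an observation, which determines the true model. So there is an event $B$ with $\mathbb P_T(B)=1$ and $\mathbb P_S(B)=0$.\footnote{For measurability, the distributions with true models $T$ and $S$ form disjoint analytic sets, being Borel images of parameter sets. Disjoint analytic subsets of a Polish space are separated by a Borel set \citep[Theorem~14.7]{Kechris}.} Under $(\mathbb P_T+\mathbb P_S)/2$, the conditional probability of $B$ given the first $n$ observations is $f_{T,n}/(f_{T,n}+f_{S,n})$. By L\'evy's zero-one law, it converges almost surely to the indicator of $B$. Thus $f_{T,n}/f_{S,n}\to\infty$ almost surely under $\mathbb P_T$.

By Fubini's theorem, the same holds under almost every $(\Theta_T,r)$ drawn from the mixing distribution of $\mathbb P_T$. In that distribution, $\Theta_T$ is independent of $r$ and has a positive Lebesgue density. Now~\eqref{eq:sandwich} completes the proof. \qed

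\medskip
The conclusion also holds if $g$ is averaged after forming the ratio, as in~\eqref{eq:avg}. Apply the theorem to each fixed $t$, and then use Fubini's theorem and Fatou's lemma.

\section{Additional details on the examples}\label{sec:details}

\paragraph{Examples~\ref{ex:large} and~\ref{ex:rank}.} In the first, $R^2=O_p(n)$, so~\eqref{eq:key} gives $2\log\CBF\le-mn^2+O_p(n)$. In the second, $R=O_p(1)$ by~\eqref{eq:noise}, so $2\log\CBF=-m\log(1+n)+O_p(1)$.

\paragraph{Example~\ref{ex:null}.} Here $Y=E$, and the two models have three and four columns. By~\eqref{eq:ml},
\[
\BF(\emptyset,\{1\})\le e^{\norm{PE}^2/2}\,\frac{\int_0^\infty(1+g)^{-3/2}(1+g/n)^{-a/2}\,dg}{\int_0^\infty(1+g)^{-2}(1+g/n)^{-a/2}\,dg},
\]
and the fraction tends to $2$ by dominated convergence.

\paragraph{Example~\ref{ex:slow}.} Take $l=1$, $\Sigma=I_2$, a Gaussian outcome, and $X_i\mid Q_i\sim\mathrm{Bernoulli}(\Phi(Q_i))$, where $\Phi$ is the standard normal distribution function. Let $Z_i=(u_i,u_i^2)$ with $u_i$ i.i.d.\ uniform on $\{0,1,2\}$. We compare the treatment models $T=\{1\}$ and $S=\{1,2\}$. The likelihood of $y$ cancels because $\Sigma_{yx}=0$.

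Let $n_u$, $\bar X_u$ and $\eta_u$ be the size, sample mean and latent mean of group $u$. Model $S$ leaves $\eta\in\mathbb R^3$ free, while $T$ confines it to the plane $\eta_0-2\eta_1+\eta_2=0$. With $G(x)=\Phi(x/\sqrt2)$, the log-likelihood plus the exponent of the prior is, in both models,
\[
\ell(\eta)=\sum_un_u\Bigl\{\bar X_u\log G(\eta_u)+(1-\bar X_u)\log G(-\eta_u)-\frac{\eta_u^2}{2g}\Bigr\}.
\]
Work on the event that all $n_u\ge n/4$, whose probability tends to one. Since $-1<(\log\Phi)''<0$, the eigenvalues of the Hessian of $-\ell$ lie in $[n/(4g),2n]$. The logarithms of the prior normalising constants are $O(\log n)$. Let $\hat\eta$ maximise $\ell$ over $\mathbb R^3$, and let $\delta$ be its distance from the plane. Bounding $\ell$ above and below by quadratics centred at $\hat\eta$ and integrating gives
\[
\log\BF(T,S)\le O(\log n)-n\delta^2/(8g).
\]

Put $J=G(1-G)/(G')^2$. The first-order condition is $\bar X_u-G(\hat\eta_u)=\hat\eta_uJ(\hat\eta_u)G'(\hat\eta_u)/g$. By concavity, $\hat\eta$ converges in probability to the true value $\eta^*$. Also $\bar X_u-G(\eta^*_u)=O_p(n^{-1/2})=o_p(1/g)$, so
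\[
\hat\eta_u=\eta_u^*-\eta_u^*J(\eta_u^*)/g+o_p(1/g).
\]
As $J(x)\to\infty$ for $x\to\infty$, there is $x>0$ with $J(x)\ne J(2x)$. For $\eta^*=(0,x,2x)$, the contrast $g(\hat\eta_0-2\hat\eta_1+\hat\eta_2)$ converges in probability to $2x\{J(x)-J(2x)\}\ne0$. By continuity, the limit is also nonzero for all nearby $\eta^*$ in the plane. For these values, $n\delta^2/g$ is of exact order $n/g^3=n^{1/4}$, and so $\BF(T,S)\to0$ in probability.

\end{document}
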